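# LIMITS ON THE WASSERSTEIN STABILITY OF SOLUTIONS TO WELL-CONDITIONED STOCHASTIC INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Data-consistent inversion is Lipschitz stable in the Kantorovich metric $W_1$ whenever conditional expectation under the initial measure is bounded on Lipschitz functions. We ask whether a good choice of initial measure can always arrange this. We consider well-conditioned problems, in which a continuous quantity of interest (QoI) map sends a compact parameter set onto a convex body and has level sets that vary Lipschitz continuously. For a scalar QoI the answer is yes, provided singular initial measures are allowed. For two QoI it is no. We construct a domain in $\mathbb R^4$, with a linear QoI map of condition number arbitrarily close to one, on which every data-consistent solver has modulus of continuity at least $c\,\delta\log(1/\delta)/\log\log(1/\delta)$. This is optimal up to the iterated logarithm, since every well-conditioned problem has a possibly singular initial measure with modulus $O(\delta\log(1/\delta))$. In $W_p$ with $1<p<\infty$, the best attainable modulus has worst-case order exactly $\delta^{1/p}$.

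KEY WORDS: *uncertainty quantification, stochastic inverse problem, data consistent, disintegration, integral probability metrics, Wasserstein distance, lower bounds*

## 1. INTRODUCTION

Many problems in uncertainty quantification ask for a distribution of model inputs that explains the variability seen in model outputs. The output distribution is estimated from finite data, so its error must be traced back to the inputs. Wasserstein distances are natural for this purpose because they record how far probability has been misplaced. This paper concerns how stable a solution method can possibly be in these distances.

Data-consistent inversion (DCI) [6] reweights an initial measure on the inputs so that its push-forward through the quantity of interest (QoI) map equals the observed measure. The data fix the probability assigned to the level sets of the map, and the initial measure decides how that probability is spread within each level set. Other selection rules minimize an entropy, a moment or a transport cost [3,11]. The constraint of exact consistency separates all of these methods from Bayesian inference with noisy data, for which local Lipschitz estimates in the Kantorovich metric are available [17].

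Butler, Spence, Wildey and Yen [7] show that DCI preserves every $f$-divergence between observed measures, whatever the initial density. For integral probability metrics, their Theorem 12 gives a Lipschitz estimate under the hypothesis that conditional expectation on level sets is a bounded operator. They verify this hypothesis for the Dudley metric on parameters and total variation on data. The case of a transport metric on both spaces is left conditional. Li, Oprea, Wang and Yang [10] prove Wasserstein stability for invertible maps with Hölder inverse and for underdetermined linear maps on all of $\mathbb R^n$. Continuity of a given disintegration is studied in [14]. The closest result on choosing the disintegration is qualitative: every continuous open surjection between Polish spaces carries a weakly continuous family of probability measures on its level sets [16].

Since the user chooses the initial measure, one may hope to choose it so that the hypothesis of [7] holds. We examine this in the favorable situation where the level sets depend Lipschitz continuously on the data, so that the *set* of solutions is Lipschitz stable. Our main result, Theorem 5, shows that the hope fails already for a linear map from a domain in $\mathbb R^4$ onto a square. There, every data-consistent solver loses a factor $\log(1/\delta)/\log\log(1/\delta)$ at data error $\delta$. Theorem 2 shows that a suitable initial measure never loses more than $\log(1/\delta)$. Theorems 2 and 9 determine the worst-case order $\delta^{1/p}$ in $W_p$ for $1<p<\infty$. Theorem 3 shows that the dimensions of our examples are minimal among coordinate projections, and that the loss disappears for smooth test functions. We know of no earlier bounds of this kind for Euclidean parameter sets.

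Several ingredients are borrowed. The upper bound adapts random hierarchical partitions [2,9], and the estimate for smooth test functions adapts the Steiner point [15] and is related to the stability of boundary measures [8]. Adding unavoidable jumps over many scales goes back to the lower bound for spanning trees of grids [1]. That holonomy can rule out invariant measures is classical in foliation theory [13]. The main difficulty here is to realize many scales of this obstruction in a fixed Euclidean space without damaging the conditioning. We do so by discretizing the bicycle correspondence [5] and iterating it at separated scales, in the spirit of Nash [12].

Section 2 fixes the setting, and Section 3 constructs stable initial measures. Section 4 gives the lower bound in $W_1$, and Section 5 gives an explicit example for $W_p$. Section 6 concludes. Proofs are in the appendices.

## 2. DATA-CONSISTENT INVERSION

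Throughout, $\Lambda\subset\mathbb R^n$ is compact and $Q:\Lambda\to\mathbb R^d$ is continuous. The data space $\mathcal D=Q(\Lambda)$ is convex with nonempty interior and diameter $R$. We write $\Lambda_q=Q^{-1}(q)$. Distances are Euclidean, and $W_p$ is the Wasserstein distance of order $p$. By duality, $W_1$ is the integral probability metric of the 1-Lipschitz functions, so it is a norm of the difference of its arguments.

### 2.1 Solvers and Updated Measures

**Definition 2.1.** A *solver* is any map $S$ that assigns to each probability measure $\nu$ on $\mathcal D$ with bounded density a probability measure $S\nu$ on $\Lambda$ with push-forward $Q_\#S\nu=\nu$. Its modulus is

$$\omega_p(S,\delta)=\sup\{W_p(S\nu,S\nu'):\ W_p(\nu,\nu')\le\delta\}.$$

A solver need not be linear or measurable. To obtain the solvers of DCI, let $\mathbb P_{\rm init}$ be a probability measure on $\Lambda$ whose push-forward has a density $\pi_{\rm pred}$ that is positive a.e. on $\mathcal D$. Let $\mathbb P_{{\rm init}|q}$ be its conditional measure on $\Lambda_q$. The update for an observed density $\pi_{\rm obs}$ is

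$$\mathbb P_{\rm up}=\frac{\pi_{\rm obs}\circ Q}{\pi_{\rm pred}\circ Q}\,\mathbb P_{\rm init}=\int_{\mathcal D}\mathbb P_{{\rm init}|q}\,\pi_{\rm obs}(q)\,dq. \tag{1}$$

This makes sense whether or not $\mathbb P_{\rm init}$ itself has a density.

Write $\mathbb E_{\Lambda|q}f=\int f\,d\mathbb P_{{\rm init}|q}$. With the Kantorovich metric on both spaces, [7, Theorem 12] says the following. If $q\mapsto\mathbb E_{\Lambda|q}f$ is $C$-Lipschitz for every 1-Lipschitz $f$, and two observed densities are bounded by a multiple of $\pi_{\rm pred}$, then

$$W_1(\mathbb P^A_{\rm up},\mathbb P^B_{\rm up})\le C\,W_1(\mathbb P^A_{\rm obs},\mathbb P^B_{\rm obs}). \tag{2}$$

**Remark 1.** We keep $\pi_{\rm pred}$ exact, because the companion estimate for approximate predicted densities [7, Theorem 11] cannot hold with a uniform constant. Take $Q$ to be the identity on $[0,1]$ and all exact densities equal to one. The approximation $1+\frac12\sin(2\pi kq)$ to $\pi_{\rm pred}$ has Dudley error $O(1/k)$. The resulting update has total mass $2/\sqrt3$ for every integer $k\ge1$, so it does not converge.

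### 2.2 Well-Conditioned Maps

A map with nonempty compact sets as values is called Lipschitz if it is Lipschitz for the Hausdorff distance $d_H$.

**Assumption 1.** There is a constant $\kappa$, the *condition number*, such that

$$d_H(\Lambda_q,\Lambda_{q'})\le\kappa|q-q'|\qquad\text{for all }q,q'\in\mathcal D.$$

This is the co-Lipschitz property of [4]. Let $\Pi(\lambda,q)$ be the point of $\Lambda_q$ nearest to $\lambda\in\Lambda$, with ties broken lexicographically. This map is Borel, and

$$|\Pi(\lambda,q)-\lambda|\le\kappa|q-Q(\lambda)|. \tag{3}$$

Take any solution for $\nu$ and apply $\Pi$ along an optimal coupling of $\nu$ and $\nu'$. The result is a solution for $\nu'$ within $W_p$-distance $\kappa W_p(\nu,\nu')$ of the first. So the solution set is Lipschitz stable, and the only question is whether one solution can be selected stably.

## 3. STABILITY USING A DESIGNED INITIAL MEASURE

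Our first result has constants that do not depend on the number of parameters.

**Theorem 2** (Attainable Stability)**.** *Under Assumption 1, there is an initial measure with uniform predicted density whose solver $S$ satisfies, for $0<\delta\le R$,*

$$\omega_1(S,\delta)\le 12\,d\,\kappa\,\delta\log\frac{eR}{\delta},\qquad \omega_p(S,\delta)\le C_p\,d\,\kappa\,R^{1-1/p}\delta^{1/p}\quad(1<p<\infty),$$

*where $C_p$ depends only on $p$.*

*Proof.* See APPENDIX A.1. □

In three situations there is no loss at all.

**Theorem 3** (Lipschitz Stability)**.** *Under Assumption 1, each of the following holds for some initial measure with uniform predicted density.*

1. *If $d=1$, then $\omega_p(S,\delta)\le\kappa\delta$ for all $p\ge1$.*
2. *If $n=d+1$ and $Q$ is a coordinate projection, then $\omega_p(S,\delta)\le(1+\kappa)\delta$ for all $p\ge1$.*
3. *For all $n$ and $d$, and every $f\in C^2(\mathbb R^n)$ with $|\nabla f|\le1$ and $\|D^2f\|\le1$, the function $q\mapsto\mathbb E_{\Lambda|q}f$ is Lipschitz with constant $3n\kappa(1+\operatorname{diam}\Lambda)$.*

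*Proof.* See APPENDIX A.2. □

By part 3, the hypothesis of [7, Theorem 12] can always be met when data are compared in $W_1$ and parameters in the maximum mean discrepancy of a Gaussian kernel.

**Remark 4.** These initial measures may be singular. Suppose some reference initial density has an a.e. positive predicted density and, for a.e. $q$, a conditional whose support is all of $\Lambda_q$. Given $\eta>0$, replace each point of $\Lambda_q$ by a draw from that conditional restricted to the ball of radius $\eta/2$ around the point. This produces an initial *density* and moves every update by at most $\eta/2$. The bounds on $\omega_p$ then hold with $\eta$ added.

## 4. A LOWER BOUND IN THE KANTOROVICH METRIC

**Theorem 5** (Unavoidable Loss)**.** *For every $\kappa>1$ there is a compact set $\Lambda\subset\mathbb R^4$, equal to the closure of its interior, with the following properties. The map $Q(\lambda)=(\lambda_1,\lambda_2)$ sends $\Lambda$ onto $[0,1]^2$ and satisfies Assumption 1 with constant $\kappa$. Every solver satisfies*

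$$\omega_1(S,\delta)\ge c\,\delta\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\qquad\text{for }0<\delta<\delta_0,$$

*where $c,\delta_0>0$ depend only on $\kappa$.*

*Proof.* See APPENDIX B.3. □

For DCI, a small predictability constant does not restore Lipschitz stability.

**Corollary 6.** *On this domain, let $\mathbb P_{\rm init}$ be any initial measure with an a.e. positive predicted density. Then (2) fails for every $C$, even among observed densities bounded by $2\pi_{\rm pred}$. In particular, $\mathbb E_{\Lambda|q}$ is not bounded on Lipschitz functions.*

*Proof.* See APPENDIX B.4. □

The same conclusions hold for the Dudley metric, which is equivalent to $W_1$ on bounded sets.

### 4.1 One Scale

Suppose that a level set consists of finitely many points $s(q)\in\mathbb R^2$, each staying near $q$ while moving locally as a mirror image of $q$. The mean of any measure on these points stays near $q$, so its divergence is about two on average. Reflections have trace zero, so the motion of the points contributes nothing to this divergence. It must come from mass jumping between points.

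A bicycle supplies such reflections. Put its front wheel at $q$ and its rear wheel at $q-u(\alpha)/\epsilon$, where $u(\alpha)=(\cos\alpha,\sin\alpha)$. The rolling constraint is $d\alpha=\epsilon\,u'(\alpha)\cdot dq$. Under it, the point $q-2u(\alpha)/\epsilon$ moves by the reflection $I-2u'u'^{\mathsf T}$ applied to $dq$. The constraint is not integrable, but its defect on a unit triangle is only $O(\epsilon^2)$, and branching can absorb this defect.

Triangulate the plane by cutting each square of the integer grid along a diagonal. Triangles and squares are closed. For a square $P$, let $3P$ be the concentric square with three times the side. In this section and Appendix B, $C$ denotes absolute constants.

**Lemma 7.** *Let $1/\epsilon$ be a sufficiently large integer. Each triangle $T$ can be given a nonempty set $\Sigma(T)$ of at most $C\epsilon^{-6}$ affine maps of $\mathbb R^2$, called sheets, with the following properties.*

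*(a) Each $s\in\Sigma(T)$ satisfies $|s(q)-q|\le2/\epsilon$ on $T$, and $Ds$ is within $C\epsilon$ of an orthogonal reflection.*

*(b) The set $\Phi(q)=\{s(q):s\in\Sigma(T)\}$ is the same for all triangles $T$ containing $q$, and $\Phi$ is $(1+C\epsilon)$-Lipschitz.*

*(c) Put $g=\epsilon^{14}$. Call a square $P$ of the grid $g\mathbb Z^2$ regular if $3P$ lies in a triangle $T$ and $|s-s'|\ge24g$ on $P$ for all distinct $s,s'\in\Sigma(T)$. The other squares cover area at most $C\epsilon$ in each square of the integer grid.*

*Proof.* See APPENDIX B.1. □

### 4.2 Many Scales

The sheets are nearly isometries, so many rescaled copies of $\Phi$ can be composed at almost no cost in conditioning. The jumps that the copies force have very different lengths, so their transport costs add up.

**Proposition 8.** *For every sufficiently large integer $M$ there is a 2-Lipschitz map $F_M$ from $\mathbb R^2$ to its nonempty finite subsets, with $F_M(q)\subset B(q,1)$, that has the following property. Put $\tau_M=M^{-48M-3}$, and let $G_0$ be a square of the integer grid. Suppose that $m_q$, $q\in G_0$, are probability measures supported within distance $\tau_M$ of $F_M(q)$, and that*

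$$W_1(m_q,m_{q'})\le K|q-q'|\qquad\text{for all }q,q'\in G_0.$$

*Then $K\ge M/9$.*

*Proof.* See APPENDIX B.2. □

The domain of Theorem 5 is obtained by placing small copies of the graphs of the $F_M$ side by side and thickening them.

## 5. AN EXPLICIT EXAMPLE FOR HIGHER ORDERS

For $p>1$, jumps at a single scale already force the rate in Theorem 2.

### 5.1 Setup

Let $v_0,v_1,v_2$ be the vertices of an equilateral triangle of side one centered at the origin, with indices modulo 3. For $0\le t\le1$, put

$$U_i(t)=\{v_{i+1},\ (1-t)v_i+tv_{i+1}\},\qquad V_i(t)=\{v_{i-1},\ (1-t)v_{i-1}+tv_i\}.$$

As $t$ increases, the points of $U_i$ merge and those of $V_i$ split. At $t=0$ and $t=1$, the union is $\{v_0,v_1,v_2\}$.

Let $\mathcal D=[-1,2]\times[-\frac12,\frac52]$, and define

$$t(q)=\min\{1,\max\{0,q_1\}\},\qquad \rho(q)=\min\big\{1,\ 4\operatorname{dist}\big(q,[0,1]\times\{\tfrac12,\tfrac32\}\big)\big\}.$$

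On the strip $|q_2-i|\le\frac12$, for $i=0,1,2$, set $Y(q)=\rho(q)\big(U_i(t(q))\cup V_i(t(q))\big)$. The definitions agree where two strips meet, since there either $\rho=0$ or $t\in\{0,1\}$. The map $Y$ is 5-Lipschitz. Hence

$$\Lambda=\{(q,y)\in\mathcal D\times\mathbb R^2:\ \operatorname{dist}(y,Y(q))\le\tfrac1{20}\},\qquad Q(q,y)=q,$$

satisfies Assumption 1 with $\kappa=6$.

### 5.2 The Sharp Exponent

**Theorem 9** (Unavoidable Loss in $W_p$)**.** *On this domain, every solver satisfies $\omega_p(S,\delta)\ge\delta^{1/p}/144$ for $1\le p<\infty$ and $0<\delta\le1/20$.*

*Proof.* See APPENDIX C. □

**Remark 10.** Theorems 5 and 9 extend to all $d\ge2$ and $n\ge d+2$. Multiply $\Lambda$ by $[0,1]^{n-4}$ and observe $d-2$ of the new coordinates. A solver for the product gives a solver for $\Lambda$ with no larger modulus: apply it to the product of $\nu$ with a uniform measure and take the marginal on $\Lambda$.

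## 6. CONCLUSIONS

For well-conditioned problems with a scalar QoI, a suitable, possibly singular, initial measure makes DCI Lipschitz stable in every Wasserstein distance. With at least two QoI and at least two further parameters, the best attainable modulus has worst-case order $\delta^{1/p}$ for $1<p<\infty$. For $p=1$ it lies between the orders $\delta\log(1/\delta)/\log\log(1/\delta)$ and $\delta\log(1/\delta)$. Thus the operator hypothesis in [7, Theorem 12] cannot be replaced by good conditioning together with a free choice of initial measure. In the worst case, no other solver improves on a well-designed update by more than an iterated logarithm.

We have not determined whether that iterated logarithm can be removed. Our domains are specially constructed and have disconnected level sets, and we make no claim that the loss occurs for typical smooth models.

## APPENDIX A. PROOFS OF THE STABILITY RESULTS

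Each proof constructs a random right inverse of $Q$, that is, a jointly measurable random map $X$ with $X(q)\in\Lambda_q$. We let $\mathbb P_{\rm init}$ be the law of $X(q)$ for an independent uniform $q\in\mathcal D$. Its predicted density is uniform, and $\mathbb P_{{\rm init}|q}$ is the law of $X(q)$. If $(q,q')$ is a coupling of $\nu$ and $\nu'$ independent of $X$, then by (1) the pair $(X(q),X(q'))$ couples $S\nu$ and $S\nu'$.

### APPENDIX A.1 Proof of Theorem 2

Rescale the data so that $R=1$, which replaces $\kappa$ by $\kappa R$. Translate all the half-open dyadic grids of $\mathbb R^d$ by one vector drawn uniformly from $[0,1]^d$. For $j\ge0$, let $c_j(q)$ be the projection onto $\mathcal D$ of the center of the cube of side $2^{-j}$ containing $q$. Projection onto a convex set is 1-Lipschitz. Hence $c_j(q)\to q$, and $|c_j(q)-c_{j-1}(q)|\le\sqrt d\,2^{-j}$ for $j\ge1$.

Fix $X_{-1}\in\Lambda$ and set $X_j(q)=\Pi(X_{j-1}(q),c_j(q))$. By (3),

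$$|X_j(q)-X_{j-1}(q)|\le\kappa\sqrt d\,2^{-j}\qquad(j\ge0).$$

So $X_j(q)$ converges to a point $X(q)\in\Lambda_q$.

Let $t=|q-q'|>0$. If the first grid separating $q$ and $q'$ has side $2^{-j}$, then $X_{j-1}(q)=X_{j-1}(q')$, and therefore $|X(q)-X(q')|\le4\kappa\sqrt d\,2^{-j}$. That grid separates the points with probability at most $\min\{1,2^j\sqrt d\,t\}$. Thus

$$\mathbb E|X(q)-X(q')|^p\le(4\kappa\sqrt d)^p\sum_{j\ge0}2^{-jp}\min\{1,2^j\sqrt d\,t\}.$$

For $p>1$, the sum is at most $\sqrt d\,t/(1-2^{1-p})$. For $p=1$, it is at most

$$\sqrt d\,t\,(\log_2(1/t)+3)\le3\sqrt d\,t\log(e/t).$$

Integrate over a $W_1$-optimal coupling of $\nu$ and $\nu'$. Both estimates follow, because $W_1\le W_p$ and $t\log(e/t)$ is concave and increasing on $[0,1]$. □

### APPENDIX A.2 Proof of Theorem 3

*Part 1.* Partition the interval $\mathcal D$ by points $q_0<\dots<q_k$. Choose $\lambda_0\in\Lambda_{q_0}$ and put $\lambda_i=\Pi(\lambda_{i-1},q_i)$. By (3), the piecewise linear interpolant is $\kappa$-Lipschitz. As the mesh tends to zero, a subsequence converges uniformly to a $\kappa$-Lipschitz map $X$. Compactness of $\Lambda$ and continuity of $Q$ give $X(q)\in\Lambda_q$.

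*Part 2.* Let $X(q)$ be the point of $\Lambda_q$ whose unobserved coordinate is least. This coordinate is $\kappa$-Lipschitz in $q$ by Assumption 1.

*Part 3.* Translate so that $\Lambda\subset\overline B(0,r)$ with $r=\operatorname{diam}\Lambda$. Let $h_q(x)=\max_{\lambda\in\Lambda_q}x\cdot\lambda$, and let $\xi$ be a standard Gaussian vector. Let $X(q)$ be the lexicographically first maximizer for $x=\xi$. Then $X(q)=\nabla h_q(\xi)$ almost surely.

Convolve $h_q$ and $h_{q'}$ with one smooth probability density supported in the unit ball, obtaining $g_0$ and $g_1$. The functions $g_t=(1-t)g_0+tg_1$ are convex, and

$$|\nabla g_t|\le r,\qquad |g_1(x)-g_0(x)|\le\kappa|q-q'|(1+|x|).$$

Gaussian integration by parts gives

$$\frac{d}{dt}\mathbb E f(\nabla g_t(\xi))=\mathbb E\Big[(g_1-g_0)\Big(\xi\cdot\nabla f(\nabla g_t)-\operatorname{tr}\big(D^2f(\nabla g_t)D^2g_t\big)\Big)\Big].$$

By convexity, the trace has absolute value at most $\Delta g_t$. A second integration by parts gives

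$$\mathbb E[(1+|\xi|)\Delta g_t(\xi)]\le r\,\mathbb E[1+|\xi|+|\xi|^2]\le3nr.$$

Also $\mathbb E[(1+|\xi|)|\xi|]\le2n$. The derivative is therefore at most $3n\kappa(1+r)|q-q'|$ in absolute value. Integrate over $t\in[0,1]$ and shrink the mollifier. The gradients converge a.e. and are bounded, so the estimate passes to the limit. □

## APPENDIX B. PROOFS OF THE KANTOROVICH LOWER BOUND

### APPENDIX B.1 Proof of Lemma 7

Assume $\epsilon\le1/10$. Let $N=\lceil2\pi\epsilon^{-2}\rceil$ and $\mathcal A=(2\pi/N)\mathbb Z\subset\mathbb R$. The spacing of $\mathcal A$ lies between $\epsilon^2/2$ and $\epsilon^2$. Call labels $\alpha_1,\alpha_2\in\mathcal A$ at the ends $x_1,x_2$ of an edge *compatible* if

$$\Big|\alpha_2-\alpha_1-\epsilon\,u'\Big(\frac{\alpha_1+\alpha_2}2\Big)\cdot(x_2-x_1)\Big|\le4\epsilon^2. \tag{B.1}$$

This condition is symmetric in the two ends. Edges have length at most $\sqrt2$, so it implies $|\alpha_2-\alpha_1|\le2\epsilon$. Compatible labels exist: choose any $\alpha_1$ and round $\alpha_1+\epsilon u'(\alpha_1)\cdot(x_2-x_1)$ to $\mathcal A$.

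We claim that compatible labels on an edge extend to either adjacent triangle so that all three edges are compatible. Let $x_3$ be the third vertex, and put $\bar x=(x_1+x_2)/2$ and $\bar\alpha=(\alpha_1+\alpha_2)/2$. Let $\alpha_3$ be a point of $\mathcal A$ nearest to $\bar\alpha+\epsilon u'(\bar\alpha)\cdot(x_3-\bar x)$. Adding the rounding error to half of the error in (B.1) gives

$$|\alpha_3-\alpha_i-\epsilon u'(\bar\alpha)\cdot(x_3-x_i)|\le\tfrac52\epsilon^2\qquad(i=1,2).$$

In particular $|\alpha_3-\alpha_i|\le2\epsilon$ for both $i$, so each $(\alpha_i+\alpha_3)/2$ is within $\epsilon$ of $\bar\alpha$. Replacing $\bar\alpha$ by this value adds an error of at most $\sqrt2\,\epsilon^2$. Since $\frac52+\sqrt2<4$, the claim follows.

For each labeling of $T$ with three compatible edges, put in $\Sigma(T)$ the affine map with

$$s(x_i)=x_i-\frac2\epsilon u(\alpha_i)\qquad(i=1,2,3).$$

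There are at most $N^3$ distinct such maps, and at least one.

*(a)* The bound on $s(q)-q$ holds at the vertices, and hence on $T$. Put $e=u'(\alpha_1)$. Taylor's formula and (B.1) give

$$u(\alpha_i)-u(\alpha_1)=\epsilon\,ee^{\mathsf T}(x_i-x_1)+O(\epsilon^2).$$

Therefore $Ds=I-2ee^{\mathsf T}+O(\epsilon)$.

*(b)* By the claim, the restrictions of the sheets of $T$ to an edge are exactly the maps given by the compatible labelings of that edge. Triangles sharing an edge therefore define the same set at each of its points, including its ends. Passing around a vertex shows that $\Phi$ is well defined there too. By (a), $\Phi$ is $(1+C\epsilon)$-Lipschitz on each triangle. Subdividing segments gives the same bound on the plane.

*(c)* Squares $P$ for which $3P$ lies in no triangle cover area at most $Cg$ per unit square. On any other irregular square, two distinct sheets of the surrounding triangle $T$ satisfy $|s-s'|\le30g$ throughout the square, because $s-s'$ is 4-Lipschitz.

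Fix such a pair. At some vertex, their labels differ modulo $2\pi$, so their values differ by at least $\epsilon/2$. Let $\phi$ be the component of $s-s'$ in the direction of that difference. The affine function $\phi$ is at least $\epsilon/2$ at that vertex and at most $30g\le\epsilon/4$ somewhere in $T$. Hence $|\nabla\phi|\ge\epsilon/6$, and $\{|\phi|\le30g\}$ is a strip of width at most $360g/\epsilon$. Summing over pairs bounds the area by $CN^6g/\epsilon\le C\epsilon$. □

### APPENDIX B.2 Proof of Proposition 8

Put

$$\epsilon=M^{-3},\qquad \ell_j=\epsilon^{16j},\qquad r_j=\epsilon^2\ell_{j-1},\qquad\Phi_j(q)=r_j\Phi(q/r_j).$$

Then $\ell_j=gr_j$ and $\tau_M=\epsilon\ell_M$. Rescaling by $r_j$ defines the triangles, sheets and regular squares of *level* $j$. Squares of level $j$ have side $\ell_j$. A sheet of level $j$ moves the points of its triangle by at most $2\epsilon\ell_{j-1}$.

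Let $F_M=\Phi_1\circ\cdots\circ\Phi_M$. Explicitly, $F_M(q)$ consists of the ends $z_0$ of all chains with $z_M=q$ and $z_{j-1}\in\Phi_j(z_j)$. Every chain satisfies

$$|z_j-q|\le3\epsilon\ell_j\qquad(0\le j\le M). \tag{B.2}$$

In particular $F_M(q)\subset B(q,1)$. For large $M$ we have $(1+C\epsilon)^M\le2$ and $(1-C\epsilon)^M\ge\frac12$. So $F_M$ is 2-Lipschitz, and every composition of at most $M$ sheets is 2-Lipschitz with a 2-Lipschitz inverse.

Let $(m_q)$ be as in the statement. We build $M$ vector fields whose divergences have nearly zero integral, and show that the sum of these divergences is very negative unless $K$ is large.

**Step 1: separated branches.** Declare $G_0$ good of level 0. A square of level $j\ge1$ is *good* if it is regular and lies in a good square of level $j-1$. Let $G_j$ be the union of the good squares of level $j$. The grids are nested, so Lemma 7(c) gives

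$$|G_0\setminus G_M|\le CM\epsilon. \tag{B.3}$$

Fix a good square $P$ of level $j$, with ancestors $P=P_j\subset\dots\subset P_0$. For $1\le i\le j$, let $T_i$ be the triangle of level $i$ containing $3P_i$. A *branch* over $P$ is a sequence $\sigma=(s_1,\dots,s_j)$ in which $s_i$ is a sheet of $T_i$. Put

$$\Psi_\sigma=s_1\circ\cdots\circ s_j,\qquad E_\sigma=\Psi_\sigma(3P).$$

For $j=0$ there is one empty branch, and $\Psi_\sigma$ is the identity. Since $\ell_i+2\epsilon\ell_{i-1}\le\ell_{i-1}$, we have

$$s_i(3P_i)\subset3P_{i-1}. \tag{B.4}$$

Thus $E_\sigma$ is contained in the corresponding set of each initial segment of $\sigma$.

Let $q\in P$ and $y\in\operatorname{supp}m_q$. Choose a chain with $|y-z_0|\le\tau_M$. By (B.2), $z_i\in3P_i\subset T_i$ for $1\le i\le j$, so $z_0=\Psi_\sigma(z_j)$ for some branch $\sigma$. Applying $\Psi_\sigma^{-1}$ gives

$$y=\Psi_\sigma(z)\quad\text{with}\quad|z-q|\le3\epsilon\ell_j+2\tau_M\le5\epsilon\ell_j. \tag{B.5}$$

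In particular, $m_q$ is supported in $\bigcup_\sigma E_\sigma$.

Next let $\sigma\ne\sigma'$, $y\in E_\sigma$, $y'\in E_{\sigma'}$ and $q\in P$. We claim that

$$|y-y'|\ge6\ell_j,\qquad\sum_{i=1}^j|s_i(q)-s_i'(q)|\le8|y-y'|. \tag{B.6}$$

Let $k$ be the first index with $s_k\ne s_k'$, and put $\Delta=|s_k(q)-s_k'(q)|$. Regularity gives $\Delta\ge24\ell_k$. By (B.4), the points $y$ and $y'$ are the images under $s_1\circ\cdots\circ s_{k-1}$ of $s_k(\zeta)$ and $s_k'(\zeta')$, for some $\zeta,\zeta'\in3P_k$. Both $\zeta$ and $\zeta'$ are within $3\ell_k$ of $q$. Therefore

$$|y-y'|\ge\tfrac12(\Delta-12\ell_k)\ge\Delta/4\ge6\ell_j.$$

In the sum in (B.6), the terms with $i<k$ vanish. Those with $i>k$ total at most $\sum_{i>k}4\epsilon\ell_{i-1}\le\Delta$. The sum is thus at most $2\Delta$, which proves the claim.

It follows that the sets $E_\sigma$ are disjoint, and that the weights $w_\sigma(q)=m_q(E_\sigma)$ sum to one. Using optimal couplings, we also have:

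$$f\text{ is }L\text{-Lipschitz on }\textstyle\bigcup_\sigma E_\sigma\quad\Longrightarrow\quad q\mapsto\int f\,dm_q\text{ is }LK\text{-Lipschitz on }P. \tag{B.7}$$

Here $f$ may be vector valued. By (B.6) and (B.7), each $w_\sigma$ is Lipschitz on $P$.

**Step 2: fields with small mean divergence.** Define $Z_P=\Psi_\sigma^{-1}$ on $E_\sigma$. This map is 2-Lipschitz on each $E_\sigma$. It is also 2-Lipschitz on their union, by (B.6) and $\operatorname{diam}(3P)\le6\ell_j$. For $q\in P$, put

$$b_j(q)=\int Z_P\,dm_q-q,\qquad a_j(q)=\sum_\sigma w_\sigma(q)s_j(q)-q,$$

where $a_j$ is defined for $j\ge1$ and $s_j$ is the last sheet of $\sigma$. These fields are defined square by square, and derivatives are taken inside the squares.

By (B.5) and (B.7),

$$|b_j|\le5\epsilon\ell_j,\qquad\operatorname{Lip}(b_j)\le2K+1.$$

For fixed $q$, the function equal to $s_j(q)$ on $E_\sigma$ is 8-Lipschitz by (B.6). Varying first the weights and then the argument of $s_j$ therefore gives $\operatorname{Lip}(a_j)\le8K+3$.

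If $y=\Psi_\sigma(z)$ is as in (B.5), then $Z_{P_{j-1}}(y)=s_j(z)$ by (B.4). This point is within $10\epsilon\ell_j$ of $s_j(q)$. Hence

$$|a_j-b_{j-1}|\le10\epsilon\ell_j\quad\text{on }P.$$

If a Lipschitz field is bounded by $\eta\ell$ on a square of side $\ell$, the integral of its divergence over that square is at most $4\eta\ell^2$ in absolute value. Summing over good squares yields

$$\Big|\int_{G_{j-1}}\operatorname{div}b_{j-1}\Big|\le20\epsilon,\qquad\Big|\int_{G_j}\operatorname{div}(a_j-b_{j-1})\Big|\le40\epsilon.$$

Now write

$$\int_{G_M}\operatorname{div}a_j=\int_{G_j}\operatorname{div}(a_j-b_{j-1})+\int_{G_{j-1}}\operatorname{div}b_{j-1}-\int_{G_{j-1}\setminus G_j}\operatorname{div}b_{j-1}-\int_{G_j\setminus G_M}\operatorname{div}a_j.$$

By (B.3) and the Lipschitz bounds, the last two terms are at most $C(K+1)M\epsilon$ in absolute value. Summing over $j$, we obtain

$$\Big|\int_{G_M}\operatorname{div}\sum_{j=1}^Ma_j\Big|\le C(K+1)M^2\epsilon=\frac{C(K+1)}M. \tag{B.8}$$

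**Step 3: the pointwise divergence.** Work on a good square of level $M$, and put $f_\sigma=s_1+\dots+s_M$ for each branch. By the nesting and disjointness in Step 1, the weight of a shorter branch is the sum of the weights of its extensions. Hence

$$\sum_{j=1}^Ma_j(q)=\sum_\sigma w_\sigma(q)f_\sigma(q)-Mq.$$

Almost everywhere, the divergence of this field equals

$$\sum_\sigma\nabla w_\sigma(q)\cdot f_\sigma(q)+\sum_\sigma w_\sigma(q)\operatorname{tr}Df_\sigma-2M.$$

The first sum is the divergence at $x=q$ of the field $x\mapsto\sum_\sigma w_\sigma(x)f_\sigma(q)$. That field is $8K$-Lipschitz by (B.6) and (B.7), so the first sum is at most $16K$. Reflections of the plane have trace zero, so the second sum is at most $CM\epsilon\le1$.

Suppose that $K<M/9$. For large $M$, the divergence is then at most $16K+1-2M\le-M/5$ a.e. on $G_M$, and $|G_M|\ge\frac12$. The left side of (B.8) is at least $M/10$, while the right side is bounded independently of $M$. This is a contradiction for large $M$. □

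### APPENDIX B.3 Proof of Theorem 5

**The domain.** Let Proposition 8 hold for all $M\ge M_0$, where $M_0\ge3$. Put $t_M=2^{-M}$. The patches $\mathcal D_M=t_M[4,7]^2$, $M\ge M_0$, are disjoint subsets of $\mathcal D=[0,1]^2$. Let $G_0=[5,6]^2$ and $\chi(z)=\max\{0,1-\operatorname{dist}(z,G_0)\}$. For $q=t_Mz\in\mathcal D_M$, define

$$H(q)=t_M\{(1-\chi(z))z+\chi(z)y:\ y\in F_M(z)\}.$$

Outside the patches, set $H(q)=\{q\}$. Since $F_M$ is 2-Lipschitz, $\chi$ is 1-Lipschitz and $|y-z|\le1$, the map $H$ is 3-Lipschitz on each patch. It equals $\{q\}$ on the boundary of each patch, so it is 3-Lipschitz on $\mathcal D$.

The function

$$\theta(q)=\inf_{M\ge M_0}\big(\tfrac12t_M\tau_M+\operatorname{dist}(q,\mathcal D_M)\big)$$

is 1-Lipschitz and vanishes only at the origin. With $\gamma=\frac14\sqrt{\kappa^2-1}$, define

$$\Lambda=\{(q,\gamma y):\ q\in\mathcal D,\ \operatorname{dist}(y,H(q))\le\theta(q)\}.$$

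This set is compact. The points with $q\in(0,1)^2$ and $\operatorname{dist}(y,H(q))<\theta(q)$ form an open subset of $\mathbb R^4$ that is dense in $\Lambda$. Assumption 1 holds with constant $\sqrt{1+16\gamma^2}=\kappa$.

**From a solver to a Lipschitz family.** Let $S$ be a solver, let $\delta\le t_M\tau_M/20$, and write $\omega=\omega_1(S,\delta)$. Consider the cells of the grid $\delta\mathbb Z^2$ that meet $t_MG_0$. For each vertex $x$ of such a cell, let $\nu_x$ be uniform on the disc $B(x,\delta)\subset\mathcal D_M$. Let $m_x$ be the law of $(\lambda_3,\lambda_4)/\gamma$ under $S\nu_x$.

Adjacent vertices satisfy $W_1(\nu_x,\nu_{x'})\le\delta$, and hence $W_1(m_x,m_{x'})\le\omega/\gamma$. Extend $m$ to $t_MG_0$ by bilinear interpolation of these measures. Since $W_1$ comes from a norm, the extension is Lipschitz with constant

$$K=\frac{\sqrt2\,\omega}{\gamma\delta}.$$

By data consistency, each point of $\operatorname{supp}m_q$ is within $\frac12t_M\tau_M$ of $H(q')$ for some $q'$ with $|q'-q|\le3\delta$. It is therefore within $\frac12t_M\tau_M+9\delta\le t_M\tau_M$ of $H(q)=t_MF_M(q/t_M)$.

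Rescaling both $q$ and $y$ by $1/t_M$ leaves $K$ unchanged. Proposition 8 gives $K\ge M/9$, so

$$\omega_1(S,\delta)\ge\gamma M\delta/13.$$

For small $\delta$, take the largest $M$ with $\delta\le2^{-M}M^{-48M-3}/20$. Then $M\le\log(1/\delta)\le CM\log M$. Hence $M\ge\log(1/\delta)/(C\log\log(1/\delta))$, which completes the proof. □

### APPENDIX B.4 Proof of Corollary 6

Let $S$ be the update (1), and let $L>0$. Theorem 5 supplies $\nu$ and $\nu'$ with bounded densities such that

$$W_1(S\nu,S\nu')>L\,W_1(\nu,\nu').$$

Condition both measures on $\{\pi_{\rm pred}\ge s\}$. As $s\to0$, the conditioned measures and their updates converge in total variation, so the strict inequality persists for small $s$. We may thus assume that both densities are bounded by a multiple of $\pi_{\rm pred}$.

Now replace $\nu$ by $(1-t)\mathbb P_{\rm pred}+t\nu$, and likewise $\nu'$. Since (1) is linear, both sides of the inequality are multiplied by $t$. For small $t>0$, both new densities are at most $2\pi_{\rm pred}$. □

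## APPENDIX C. PROOF OF THEOREM 9

The two moving points of $U_i(t)$ and $V_i(t)$ have squared distance $1-3t(1-t)\ge\frac14$. Every other pair consists of a vertex and a point of the opposite side. Hence $\operatorname{dist}(U_i(t),V_i(t))\ge\frac12$.

For $i=0,1,2$, let $\Gamma_i$ be the polygonal route through

$$(-\tfrac12,0),\quad(-\tfrac12,i),\quad(\tfrac32,i),\quad(\tfrac32,0).$$

Within distance $1/20$ of $\Gamma_i$, we have $\rho=1$ and $Y(q)=U_i(t(q))\cup V_i(t(q))$. Put $k=\lceil1/\delta\rceil$, and cut $\Gamma_i$ into at most $6k$ steps of length $1/k$.

At each division point $x$, let $\nu_x$ be uniform on $B(x,\delta)$, and let $m_x$ be the law of $y$ under $S\nu_x$. Since $U_i$, $V_i$ and $t$ are 1-Lipschitz, $m_x$ is supported within $1/10$ of $U_i(t(x))\cup V_i(t(x))$. Let $\beta_i(x)$ be its mass within $1/10$ of $U_i(t(x))$.

Let $x$ and $x'$ be consecutive division points. Any coupling of $m_x$ and $m_{x'}$ moves mass at least $|\beta_i(x)-\beta_i(x')|$ between the two groups, over a distance of at least $\frac12-\frac1{20}-\frac2{10}=\frac14$. Since $W_p(\nu_x,\nu_{x'})\le\delta$, it follows that

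$$|\beta_i(x)-\beta_i(x')|\le(4\omega)^p,\qquad\omega=\omega_p(S,\delta).$$

The three routes have the same ends. Let $a_i$ and $b_i$ be the masses near $v_i$ at the left and right end, so that $\sum a_i=\sum b_i=1$. Because $U_i(0)=\{v_i,v_{i+1}\}$ and $U_i(1)=\{v_{i+1}\}$, summing along $\Gamma_i$ gives

$$a_i+a_{i+1}-b_{i+1}\le6k(4\omega)^p.$$

Adding these three inequalities yields $1\le18k(4\omega)^p$. Since $k\le2/\delta$, we conclude that $\omega\ge\frac14(\delta/36)^{1/p}\ge\delta^{1/p}/144$. □
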